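# Gradient learning with Mondrian forest weights meets the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Xu and Yu (2024) estimate a regression function and its gradient simultaneously, by fitting neural networks to forest weighted Taylor residuals over pairs of observations. This article determines, up to logarithmic factors, the best rate that can be guaranteed for this gradient estimator with unnormalized Mondrian weights and deterministic tuning. Suppose that the response is bounded, the design density on $[0,1]^p$ is bounded above and below, and the regression function depends on $d$ linear combinations of the predictors with smoothness $1<s\le2$. The rate in squared $L_2$ error is the minimax rate $n^{-2(s-1)/(2s+d)}$ when $p\le 2s+d$. Otherwise it is the polynomially slower rate $n^{-4(s-1)/(2s+d+p)}$. With Taylor expansions of higher degree, the same formulas hold for all $s>1$.

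The lower bound covers all lifetimes, all numbers of trees and all ReLU architectures above a fixed width and depth. It holds for every minimizer when the network capacity is smaller than the effective sample size by a logarithmic factor, and for some near-minimizer otherwise. The obstruction is a shortage of close pairs. Replacing one member of each pair by a random point of the leaf restores the minimax rate in every dimension.

**Keywords:** gradient learning, lower bounds, Mondrian forests, multi-index models, neural networks

## 1 Introduction

The gradient of a regression function shows which predictors, and which combinations of predictors, affect the response. It is therefore a basic tool in variable selection and sufficient dimension reduction. Mukherjee and Zhou (2006) proposed to learn the whole gradient field from a locally weighted sum of squared Taylor residuals over pairs of observations. They and Mukherjee et al. (2010) obtained upper bounds in reproducing kernel Hilbert spaces, with exponents that depend on the dimension of the support of the predictors. Latrémolière et al. (2022) trained a neural network with a related secant loss. Other approaches include local linear fits with iteratively adapted neighbourhoods (Hristache et al., 2001) and gradient-penalized networks, which attain a nearly minimax gradient rate at smoothness two (arXiv:2612.34297).

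Random forests offer another source of local weights (Friedberg et al., 2020). Mondrian forests are particularly tractable and attain minimax rates for regression (Mourtada et al., 2020). However, O'Reilly (2024) showed that axis-aligned Mondrian trees are suboptimal for ridge functions, however the coordinates are weighted. Neural networks do adapt to such structure (Schmidt-Hieber, 2020). One may hope that a network trained with forest weights keeps this adaptivity.

Qiu et al. (2024) introduced such a combination and proved a nearly minimax rate for regression. In their Section 4.4 they extended it to gradient learning, with relatively high dimensions in mind but without a convergence theorem. In their experiments with twenty predictors, Breiman's forests recovered the gradient and Mondrian forests did not. They attributed the difference to the use of the responses in splitting. This leaves open whether their regression guarantee has a counterpart for gradients, and whether better tuning could rescue the Mondrian version.

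We answer both questions for multi-index models with $d$ indices, smoothness $s$, bounded responses and a design density bounded above and below. Up to logarithms, the fitted regression function attains the $d$-dimensional minimax rate in every ambient dimension $p$. For the fitted gradient, deterministic tuning can guarantee the minimax rate if and only if $p\le2s+d$. Beyond this threshold we find the exact exponent, which tends to zero as $p$ grows. If the forest is told which $k$ predictors are active, $k$ replaces $p$, so this knowledge does not help when the indices involve all predictors. On the other hand, a small change in the way pairs are formed removes the curse without using the responses in the forest.

The rate comes from a second-order variance term. Terms of this type are familiar for density-weighted average derivatives (Powell & Stoker, 1996; Cattaneo et al., 2014), and close pairs also govern variance estimation under random design (Shen et al., 2020). The main task is to show that minimizers over a nonconvex network class must pay this term, multiplied by the capacity of the class, even though the other fitted networks could absorb the noise. Fan et al. (2024) obtained lower bounds by constructing a poor network with small empirical loss. The preprint arXiv:2612.36453 turns a training gain into a risk lower bound for all near-minimizers in ordinary regression. We follow the latter strategy, and add an amplification argument that overcomes the jointly fitted nuisance networks.

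Section 2 describes the estimator. Section 3 gives the upper bound, the lower bound and the modified method. Section 4 contains extensions, and Section 5 discusses the scope of the results. The proofs are in the supplementary material that follows the main text.

## 2 Methods

### 2.1 Notations

We observe independent copies $Z_i=(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)$, where $X\in[0,1]^p$. The regression function is $f^*(x)=\mathbb E(Y\mid X=x)$, and $\|\cdot\|$ is the $L_2(\mathbb P_X)$ norm of a scalar or vector valued function.

We write $a\preceq b$ if $a\le C(\log n)^Cb$ for all $n\ge C$. Constants may depend on the fixed quantities $p,q,s,\bar p,B$ introduced below and on fixed exponents of $n$. They do not otherwise depend on the tuning parameters or on the distribution.

Let $\mathcal F_n$ be the class of ReLU multi-layer perceptrons with width at most $\mathcal W$ and at most $\mathcal D$ hidden layers that are bounded by $2$ on $[0,1]^p$. Throughout, $\mathcal W\ge243$ and $\mathcal D\ge33$. We call $V=\mathcal W^2\mathcal D^2$ the capacity of the class.

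A Mondrian partition with lifetimes $\lambda_1,\dots,\lambda_p\ge0$ is grown from $[0,1]^p$ for one unit of time. A node with side lengths $a_1,\dots,a_p$ is cut along coordinate $l$ at rate $\lambda_la_l$, at a uniform position. Hence
$$\mathbb P(\text{a given box with sides }a_1,\dots,a_p\text{ lies in one leaf})=\exp\Big(-\sum_l\lambda_la_l\Big).\tag{1}$$
The usual Mondrian process has $\lambda_1=\dots=\lambda_p=\lambda$, which we assume until Section 4. Let $A(x,\Pi)$ be the leaf of $\Pi$ that contains $x$. Independent partitions $\Pi^{(1)},\dots,\Pi^{(M)}$, also independent of the data, give the unnormalized kernel
$$w(x,x')=\frac1M\sum_{j=1}^M\mathbb I\{x'\in A(x,\Pi^{(j)})\}.$$
By (1), $\mathbb Ew(x,x')=\exp(-\sum_l\lambda_l|x_l-x_l'|)$; see also Balog et al. (2016). Put
$$h_l=1/\lceil\lambda_l\vee1\rceil,\qquad v=h_1\cdots h_p,\qquad N=\min(n,n^2v).$$
The expected number of pairs sharing a leaf of one tree is of order $n^2v$. We call $N$ the effective sample size.

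### 2.2 Gradient learning with forest weights

Fix a degree $q\ge1$. Let $\Theta_n$ consist of the arrays $\theta=(\theta_\nu)_{|\nu|\le q}$, indexed by multi-indices, with every $\theta_\nu\in\mathcal F_n$. Define
$$T_\theta(x,x')=\sum_{|\nu|\le q}\theta_\nu(x)(x'-x)^\nu,\qquad Q_n(\theta)=\sum_{i=1}^n\sum_{j=1}^nw(X_i,X_j)\{Y_j-T_\theta(X_i,X_j)\}^2.\tag{2}$$
We write $f=\theta_0$ and $g=(\theta_{e_1},\dots,\theta_{e_p})^\top$. For $q=1$ we have $T_\theta(x,x')=f(x)+g(x)^\top(x'-x)$, and $Q_n/n^2$ is criterion (9) of Qiu et al. (2024).

The infimum of (2) need not be attained. A *solution* is a measurable function $\hat\theta\in\Theta_n$ of the data and the forest such that
$$Q_n(\hat\theta)\le\inf_{\Theta_n}Q_n+n^{-2}.$$
Exact minimizers are included. The components $\hat f$ and $\hat g$ estimate $f^*$ and $\nabla f^*$. The tuning parameters $\lambda,M,\mathcal W,\mathcal D$ are deterministic and may depend on $n$.

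## 3 Theory

Fix $1<s\le q+1$, $\bar p\ge1$ and a matrix $B\in\mathbb R^{d\times p}$ with orthonormal rows. Let $\mathcal P_B$ be the set of distributions satisfying the following assumptions.

**(A1)** $f^*(x)=F(Bx)$ for some $F:\mathbb R^d\to\mathbb R$. The derivatives of $F$ of orders $0\le j<s$ have operator norm at most one. The derivative of order $j=\lceil s\rceil-1$ is Hölder continuous with exponent $s-j$ and constant one.

**(A2)** $X$ has a density on $[0,1]^p$ with values in $[1/\bar p,\bar p]$.

**(A3)** $|Y|\le1$.

We study the risk
$$\mathcal R(\hat g)=\sup_{\mathbb P\in\mathcal P_B}\mathbb E\|\hat g-\nabla f^*\|^2,$$
where the expectation includes the forest. For an integer $k$, define
$$r_n(k)=\max\big\{n^{-1/(2s+d)},\,n^{-2/(2s+d+k)}\big\},$$
$$\psi_n(k)=r_n(k)^{2s-2}=\begin{cases}n^{-\frac{2(s-1)}{2s+d}},&k\le2s+d,\\[2pt] n^{-\frac{4(s-1)}{2s+d+k}},&k>2s+d.\end{cases}$$

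### 3.1 Upper bound

**Theorem 1** Assume (A1)–(A3). Let $r=n^{-b}$ for a fixed $b\in(0,1)$, and let $C_0$ be a sufficiently large integer depending on $p$ and $s$. Take $\lambda=\lceil1/r\rceil$, $M\ge(\log n)^2$, $\mathcal W=C_0$ and $\mathcal D=\lceil C_0r^{-d/2}\log n\rceil$. Then every solution satisfies
$$\mathbb E\|\hat f-f^*\|^2\preceq r^{2s}+\frac1{nr^d},\tag{3}$$
$$\mathbb E\|\hat g-\nabla f^*\|^2\preceq r^{2s-2}+\frac1{nr^{d+2}}+\frac1{n^2r^{d+p+2}}.\tag{4}$$
In particular, $r=r_n(p)$ gives $\mathcal R(\hat g)\preceq\psi_n(p)$.

This tuning does not use $B$. With $r=n^{-1/(2s+d)}$, the bound (3) is the minimax regression rate $n^{-2s/(2s+d)}$ of Stone (1982), whatever the value of $p$.

The two bounds differ because of the $n$ diagonal terms of (2). These terms form an ordinary least squares criterion for $f$, but they do not involve $g$. The gradient must be learned from the off-diagonal pairs, and the last term of (4) reflects how few of them there are.

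### 3.2 Lower bound

Our main result shows that no other tuning improves the exponent.

**Theorem 2** There is a constant $c$ such that the following statements hold for all $\lambda\ge0$, $M\ge1$, $\mathcal W\ge243$ and $\mathcal D\ge33$.

(i) If $V\le N/(\log n)^c$, then every solution satisfies $\mathcal R(\hat g)\succeq\psi_n(p)$.

(ii) If $V>N/(\log n)^c$, then some solution satisfies $\mathcal R(\hat g)\succeq\psi_n(p)$.

Both statements remain true if $X$ is required to be uniform.

The condition in (i) is the pairwise counterpart of the requirement in Qiu et al. (2024) that the sample size exceed the VC dimension. Under it, no rule for choosing among minimizers can help. In case (ii), the criterion can leave $g$ undetermined on a large part of the cube.

**Corollary 1** Under (A1)–(A3),
$$\psi_n(p)\preceq\inf_{\lambda,M,\mathcal W,\mathcal D}\ \sup_{\text{solutions}}\mathcal R(\hat g)\preceq\psi_n(p).$$
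Thus the minimax rate can be guaranteed up to logarithmic factors if and only if $p\le2s+d$.

For a single-index model with $s=2$, the threshold is $p=5$. At $p=20$ the best rate is $n^{-4/25}$, whereas the minimax rate is $n^{-2/5}$.

The proof combines three obstructions. A network of capacity $V$ has squared approximation error at least $V^{-(2s-2)/d}$, up to logarithms. Leaves of side $h$ produce a squared bias of order $h^{2s-2}$. When most observations are alone in their leaves, noise produces an error of order $\min\{1,V/(n^2h^{p+2})\}$. Balancing the three gives $\psi_n(p)$ for $p>2s+d$. At this balance, only $O(n^{(4s+2d)/(2s+d+p)})=o(n)$ observations are expected to share their leaf in a given tree.

### 3.3 Circumventing the curse of dimensionality

The residual $Y_j-T_\theta(X_i,X_j)$ does not contain $Y_i$. The point of expansion therefore need not be an observation.

For each $j$, draw an independent Mondrian partition $\Pi_j$ and a point $\tilde X_j$ uniformly from the leaf $A(X_j,\Pi_j)$. Only that leaf has to be grown. Replace (2) by
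$$\tilde Q_n(\theta)=\sum_{j=1}^n\{Y_j-T_\theta(\tilde X_j,X_j)\}^2.\tag{5}$$
Taylor losses at sampled points are also used in black-box optimization (Sarafian et al., 2020), where the function can be queried. Here no new response is needed.

**Theorem 3** Assume (A1)–(A3). Choose $\lambda,\mathcal W,\mathcal D$ as in Theorem 1 with $r=n^{-1/(2s+d)}$. For every fixed $p$, each measurable $\tilde\theta$ that minimizes (5) over $\Theta_n$ to within $n^{-2}$ satisfies
$$\mathcal R(\tilde g)\preceq n^{-\frac{2(s-1)}{2s+d}}.$$
No estimator has risk of smaller order than $n^{-2(s-1)/(2s+d)}$.

The partitions still ignore the responses, and (5) has only $n$ terms. The loss in Theorem 2 is thus caused by requiring both members of a pair to belong to the sample.

## 4 More extensions

### 4.1 Coordinate-wise lifetimes

A forest that uses the responses may learn to split mainly on the relevant predictors. An idealized version of this ability is to choose $\lambda_1,\dots,\lambda_p$ with knowledge of $B$. Let $J_B$ index the nonzero columns of $B$, and let $k=|J_B|$.

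**Theorem 4** Assume (A1)–(A3). If $\lambda_l=\lceil1/r\rceil$ for $l\in J_B$ and $\lambda_l=0$ otherwise, then Theorem 1 holds with $k$ in place of $p$ in (4), $r_n$ and $\psi_n$. For arbitrary deterministic lifetimes $\lambda_1,\dots,\lambda_p\ge0$, Theorem 2 holds with $\psi_n(k)$ in place of $\psi_n(p)$.

The regression function in Setting 6 of Qiu et al. (2024) has $d=4$, $k=5$ and $p=20$. For $s=2$, the threshold $2s+d=8$ lies between $k$ and $p$. This agrees with their experiment, although our result is asymptotic and concerns the worst case. When the indices involve every predictor, as is common in sufficient dimension reduction, $k=p$ and even the best coordinate-wise lifetimes leave the exponent unchanged.

### 4.2 V-statistic type estimator

With $q=0$, criterion (2) is the V-statistic type regression estimator in Section 4.1 of Qiu et al. (2024), which has trade-off parameter $\tau=1/n$. Their bounds have constants depending on $\tau$ and require polynomially many trees. The proof of (3) applies without change when $q=0$.

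**Corollary 2** Let $q=0$, and assume (A1)–(A3) with $0<s\le1$. With the tuning of Theorem 1 and $r=n^{-1/(2s+d)}$, every solution satisfies $\mathbb E\|\hat f-f^*\|^2\preceq n^{-2s/(2s+d)}$.

### 4.3 Other kernels

Theorems 1, 2 and 4 also hold for the Gaussian weights $w(x,x')=\exp\{-\sum_l\lambda_l^2(x_l-x_l')^2/2\}$, the choice of Mukherjee and Zhou (2006) when the $\lambda_l$ are equal. The proofs use the weights only through the properties listed in Section S1, which the Gaussian weights share.

## 5 Discussion

The regression guarantee for forest weighted networks extends to multi-index models in every dimension, with polylogarithmically many trees. The corresponding guarantee for gradients stops at $p=2s+d$. Drawing the point of expansion from the leaf removes this restriction.

Our lower bound concerns the simultaneous criterion (2), with a common architecture for its components. The least favourable distribution may depend on the tuning. The bound does not cover data-driven tuning, the normalized kernel, the two-stage estimator or forests grown from the responses. The exact rate for Breiman's forests with oblique indices remains open.

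## Supplementary material

### S1 Preliminaries

We allow unequal lifetimes throughout. All suprema can be taken over countable dense sets of network parameters, so they are measurable. A *log-power* is a factor of the form $C(\log n)^C$.

**Weights.** We have $0\le w\le1$ and $w(x,x)=1$, and $w$ is independent of the data. Put
$$L=\lceil10\log n\rceil,\qquad\bar v=(2L)^pv,\qquad\kappa=\max(1,nv),$$
so that $n^2v=\kappa N$. Call $x$ and $x'$ *neighbours*, written $x\sim x'$, if $|x_l-x_l'|\le Lh_l$ for all $l$. The neighbours of a point occupy volume at most $\bar v$.

If $|x_l-x_l'|>Lh_l$, then $h_l<1$ and hence $\lambda_lh_l\ge1/2$. Thus $\mathbb Ew(x,x')\le n^{-5}$ for non-neighbours, and
$$W_{\rm far}=\sum_{X_i\not\sim X_j}w(X_i,X_j)\quad\text{satisfies}\quad\mathbb EW_{\rm far}\le n^{-3}.$$
From now on we replace $w$ by $w\,\mathbb I\{x\sim x'\}$. This changes $Q_n$ uniformly by at most $CW_{\rm far}$. Every solution of the original problem therefore satisfies, for the truncated criterion,
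$$Q_n(\hat\theta)\le\inf_{\Theta_n}Q_n+\eta,\qquad\mathbb E\eta\le Cn^{-2}.\tag{6}$$

Divide the cube into $1/v$ *boxes* with sides $h_1,\dots,h_p$, and let $R(x)$ be the box containing $x$. Let $w_R$ be the fraction of trees in which the box $R$ lies in one leaf. Since $\lambda_lh_l\le1$, (1) gives
$$w\ge w_R\ \text{on }R\times R,\qquad\mathbb Ew_R\ge e^{-p},\qquad\mathbb P(w_R\ge e^{-p}/2)\ge e^{-p}/2.\tag{7}$$
Suppose that $M\ge(\log n)^2$ and that $1/v$ is at most polynomial in $n$. By Hoeffding's inequality, the event $\mathcal E=\{\min_Rw_R\ge e^{-p}/2\}$ then fails with probability smaller than any power of $n$. For Gaussian weights, all these properties hold with $w_R=e^{-p}$.

**Norms.** For a function $\phi(x,z')$, where $z'=(x',y')$, write
$$U_n\phi=\sum_{i\ne j}\phi(X_i,Z_j),\qquad U\phi=n(n-1)\iint\phi\,d\mathbb P_X\,d\mathbb P.$$
The forest is held fixed in these integrals. Set
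$$\langle a,a'\rangle_n=U_n(waa'),\qquad\|a\|_n^2=\langle a,a\rangle_n,\qquad\|a\|_w^2=U(wa^2).$$
In these expressions, $Y$ denotes the function $y'$. Then $Q_n(\theta)=S_n(f)+\|Y-T_\theta\|_n^2$, where $S_n(f)=\sum_i\{Y_i-f(X_i)\}^2$. If $a$ depends only on $x$, then
$$\|a\|_w^2\le n^2\bar p\,\bar v\|a\|^2\preceq\kappa N\|a\|^2.\tag{8}$$

Put $|\theta(x)|_h^2=\sum_\nu\theta_\nu(x)^2\prod_lh_l^{2\nu_l}$. There is $c_0>0$ such that, for all $x$ and $0<t\le\infty$,
$$\frac1v\int_{R(x)}\min\{T_\theta(x,x')^2,t^2\}\,dx'\ge c_0\min\{|\theta(x)|_h^2,t^2\}.\tag{9}$$
To see this, set $u_l=(x_l'-x_l)/h_l$. Then $T_\theta$ is a polynomial in $u$ with coefficient norm $|\theta(x)|_h$, and $u$ ranges over a unit cube containing the origin. The coefficient, $L_2$ and supremum norms are equivalent, uniformly over such cubes. This proves (9) when $|\theta(x)|_h\le t$. The other case follows by scaling the polynomial down.

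**Networks.** We use three published results.

(N1) The pseudo-dimension of $\mathcal F_n$ is at most $CV\log V$ (Bartlett et al., 2019). By the packing bound of Haussler (1992), for every probability measure $\mathbb Q$ and $0<\epsilon<1$, the class $\Theta_n$ has an $\epsilon$-net in $L_1(\mathbb Q)$ of log-cardinality at most $CV\log V\log(C/\epsilon)$. Since the class is bounded, the same holds in $L_2(\mathbb Q)$. The bound is $\preceq V$ when $V$ and $1/\epsilon$ are at most polynomial in $n$.

(N2) Let $\beta>0$ and $0<r<1/2$. Every function in a fixed $\beta$-Hölder ball on a fixed cube of $\mathbb R^d$ is uniformly within $Cr^\beta$ of a network with width at most $C$ and depth at most $Cr^{-d/2}\log(1/r)$ (Jiao et al., 2023, Corollary 3.1).

(N3) Let $W\ge243$ and $D\ge31$. Every $K$-Lipschitz function on $[0,1]$ is uniformly within $CK/(WD)^2$ of a network with width $W$ and depth $D$ (Shen et al., 2022, Theorem 1.1 and its first corollary).

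### S2 Deviation inequalities

The first lemma is a standard offset inequality, in the manner of Liang et al. (2015).

**Lemma 1** Let $\xi_1,\dots,\xi_m$ be i.i.d. Let $\mathcal A$ be a class of functions bounded by $b$ that has, for every finitely supported $\mathbb Q$, an $\epsilon$-net in $L_1(\mathbb Q)$ of size at most $e^H$, where $H\ge1$. For $0<t\le1/b$,
$$\mathbb E\sup_{a\in\mathcal A}\Big[\sum_i\{a(\xi_i)-\mathbb Ea-t\,\mathbb Ea^2\}\Big]_+\le16H/t+4m\epsilon.$$

*Proof.* Add the zero function to the class, which raises the log-cardinality of the net to at most $2H$. Put $\tilde a=a+ta^2/4$, so that $\tilde a^2\le2a^2$. The sum is at most
$$\sum_i\Big\{\tilde a(\xi_i)-\mathbb E\tilde a-\frac t8\tilde a(\xi_i)^2-\frac t8\mathbb E\tilde a^2\Big\}.$$
Symmetrization with independent signs $\sigma_i$ bounds its expected supremum by $2\,\mathbb E\sup_aJ_a$, where $J_a=\sum_i\{\sigma_i\tilde a(\xi_i)-t\tilde a(\xi_i)^2/8\}$.

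Given the $\xi_i$, we have $\mathbb Ee^{tJ_a/4}\le1$. The expected maximum over a net is therefore at most $8H/t$. Each summand of $J_a$ is $2$-Lipschitz in $a(\xi_i)$, so passing to the net costs at most $2m\epsilon$. ∎

The next lemma remains effective when most observations have no neighbour.

**Lemma 2** Let $\phi_\theta(x,z')=\Psi(\theta(x),x,z')$, where $\Psi$ may depend on the forest, and suppose that $|\phi_\theta|\le\mathbb I\{x\sim x'\}$. Suppose that $V$ and the Lipschitz constant of $\Psi$ in its first argument are at most polynomial in $n$. Then, for $0<t\le1$,
$$\mathbb E\sup_{\theta\in\Theta_n}\big[\,|U_n\phi_\theta-U\phi_\theta|-tU\phi_\theta^2\,\big]_+\preceq\kappa V/t.$$

*Proof.* We decouple by a random split; see de la Peña and Giné (1999). Condition on the forest and fix $I\subset\{1,\dots,n\}$. Let
$$K=1\vee\sup_x\#\{j\notin I:X_j\sim x\}.$$
The number $n_R$ of observations in a box satisfies $\mathbb Ee^{n_R}\le e^{2\bar pnv}$. Hence
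$$\mathbb Ee^{\max_Rn_R}\le1+v^{-1}(e^{2\bar pnv}-1)\le1+2\bar pn\,e^{2\bar pnv}.$$
A neighbourhood meets at most $(2L+2)^p$ boxes, so Jensen's inequality gives $\mathbb EK\preceq\kappa$.

Condition also on $(Z_j)_{j\notin I}$, and put $a_\theta(x)=\sum_{j\notin I}\phi_\theta(x,Z_j)$. Then $|a_\theta|\le K$ and $a_\theta(x)^2\le K\sum_{j\notin I}\phi_\theta(x,Z_j)^2$. Apply Lemma 1 with parameter $t/K$ and $\epsilon=1/n$, using (N1). Simultaneously for all $\theta$,
$$\sum_{i\in I}a_\theta(X_i)\le\sum_{j\notin I}a'_\theta(Z_j)+\Gamma_1,\qquad a'_\theta(z')=|I|\int(\phi_\theta+t\phi_\theta^2)(x,z')\,d\mathbb P_X(x),$$
where $\Gamma_1\ge0$ and $\mathbb E\Gamma_1\preceq\kappa V/t$.

Let $K'=1\vee n\bar p\bar v\preceq\kappa$. Then $|a'_\theta|\le2K'$, and the Cauchy–Schwarz inequality gives $(a'_\theta)^2\le4K'|I|\int\phi_\theta^2\,d\mathbb P_X$. A polynomially fine $L_1(\mathbb P_X)$-net of $\Theta_n$ yields a uniform $1/n$-net of $\{a'_\theta\}$. Lemma 1 with parameter $t/(2K')$ now gives
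$$\sum_{i\in I,\,j\notin I}\Big\{\phi_\theta(X_i,Z_j)-\frac{U\phi_\theta+3tU\phi_\theta^2}{n(n-1)}\Big\}\le\Gamma_1+\Gamma_2,$$
where $\Gamma_2\ge0$ and $\mathbb E\Gamma_2\preceq\kappa V/t$.

Average over all subsets $I$. Each ordered pair appears with probability $1/4$. Finally, replace $t$ by $t/3$ and repeat the argument for $-\phi_\theta$. ∎

**Lemma 3** Let $V$ be at most polynomial in $n$. Let $\theta^\circ\in\Theta_n$ be deterministic, with $|f^*(x')-T_{\theta^\circ}(x,x')|\le\rho$ whenever $x\sim x'$. Every solution satisfies
$$\mathbb E\big\{n\|\hat f-f^\circ\|^2+\|T_{\hat\theta-\theta^\circ}\|_w^2\big\}\preceq\kappa(n\rho^2+V),\tag{10}$$
$$\mathbb E\|T_{\hat\theta-\theta^\circ}\|_w^2\preceq\kappa(N\rho^2+V).\tag{11}$$

*Proof.* Put $D=T_{\theta-\theta^\circ}$ and $\phi_\theta=w\{D^2-2D(y'-T_{\theta^\circ})\}$. Then
$$U_n\phi_\theta=\|Y-T_\theta\|_n^2-\|Y-T_{\theta^\circ}\|_n^2.$$
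The function $\phi_\theta$ is bounded by a constant, and $\phi_\theta^2\le CwD^2$. Integrating out $y'$ gives
$$\big|U\phi_\theta-\|D\|_w^2\big|\le\tfrac12\|D\|_w^2+2\rho^2\|1\|_w^2.$$
Apply Lemma 2 to a constant multiple of $\phi_\theta$, with a small constant $t$, and use (8). For all $\theta$,
$$\tfrac14\|D\|_w^2-\Gamma\le U_n\phi_\theta\le2\|D\|_w^2+\Gamma,\qquad\mathbb E\Gamma\preceq\kappa(N\rho^2+V).\tag{12}$$
Since $|f^*-f^\circ|\le\rho$, the same calculation with Lemma 1 gives, for all $f\in\mathcal F_n$,
$$S_n(f)-S_n(f^\circ)\ge\tfrac n4\|f-f^\circ\|^2-\Gamma',\qquad\mathbb E\Gamma'\preceq n\rho^2+V.\tag{13}$$
Adding the two lower bounds and using (6) proves (10). If $nv\ge1$, then $N=n$ and (11) follows.

If $nv<1$, then $\kappa=1$. Compare $\hat\theta$ with the array whose constant component is $\hat f$ and whose other components are those of $\theta^\circ$. The diagonal terms cancel, so (6) and (12) give
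$$\tfrac14\|T_{\hat\theta-\theta^\circ}\|_w^2\le2\|\hat f-f^\circ\|_w^2+2\Gamma+\eta.$$
By (8) and (10), $\mathbb E\|\hat f-f^\circ\|_w^2\preceq N(\rho^2+V/n)\le N\rho^2+V$. ∎

### S3 Proof of Theorem 1, Corollary 2 and the upper bound in Theorem 4

Let $k$ be the number of coordinates with lifetime $\lceil1/r\rceil$, so that $k=p$ in Theorem 1. Then $v\asymp r^k$ and $V\preceq r^{-d}$. Also $h_l\ge r/2$ for all $l$, and $h_l\le r$ for $l\in J_B$.

Suppose that $|\nu|<s$ and that $\nu$ is supported on $J_B$. Then $\partial^\nu f^*/\nu!$ is an $(s-|\nu|)$-Hölder function of $Bx$, bounded by one. By (N2), for large $n$ it is uniformly within $Cr^{s-|\nu|}$ of some $\theta^\circ_\nu\in\mathcal F_n$; the linear map $B$ is absorbed in the first layer. Set all other components of $\theta^\circ$ to zero. Taylor's theorem gives
$$|f^*(x')-T_{\theta^\circ}(x,x')|\le C\Big(r^s+\max_{l\in J_B}|x_l'-x_l|^s\Big).\tag{14}$$
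Thus Lemma 3 applies with $\rho\preceq r^s$.

On the event $\mathcal E$, (A2) and (9) give
$$\|T_{\hat\theta-\theta^\circ}\|_w^2\ge C^{-1}\kappa N\big(\|\hat f-f^\circ\|^2+r^2\|\hat g-g^\circ\|^2\big),$$
where the last term is absent if $q=0$. The complement of $\mathcal E$ is negligible because all the functions are bounded.

Since $n+\kappa N\ge\kappa n$, (10) yields $\mathbb E\|\hat f-f^\circ\|^2\preceq r^{2s}+V/n$. This proves (3) and Corollary 2. Similarly, (11) yields
$$\mathbb E\|\hat g-g^\circ\|^2\preceq r^{2s-2}+V/(Nr^2).$$
Together with $\|g^\circ-\nabla f^*\|\le Cr^{s-1}$ and $1/N\le1/n+1/(n^2v)$, this proves (4) with $k$ in place of $p$. ∎

### S4 Proof of Theorem 2 and the lower bound in Theorem 4

In this section $X$ is uniform. The first lemma consists of standard packing arguments.

**Lemma 4** Every estimator satisfies $\mathcal R(\hat g)\ge C^{-1}n^{-2(s-1)/(2s+d)}$ for large $n$. If $V\le r^{-d}\le n$, then every estimator with values in $\mathcal F_n^p$ satisfies $\mathcal R(\hat g)\succeq r^{2s-2}$.

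*Proof.* The density of $BX$ is bounded below on a ball around the image of the centre of the cube. In that ball, place $m\asymp\delta^{-d}$ disjoint smooth bumps of width $\delta$ and height $\epsilon\delta^s$, where $\epsilon$ is a small constant. The Varshamov–Gilbert bound gives at least $2^{m/8}$ sums of bumps that satisfy (A1) and whose gradients are pairwise at least $c'\delta^{s-1}$ apart in $L_2$. Take $Y\in\{-1,1\}$ with these conditional means.

The Kullback–Leibler divergences between the sample distributions are at most $C\epsilon^2n\delta^{2s}$. With $\delta=n^{-1/(2s+d)}$, Fano's inequality proves the first claim (Tsybakov, 2009, Chapter 2).

For the second claim, take $\delta=r/\Lambda$ for a large log-power $\Lambda$. By (N1), $\mathcal F_n^p$ has an $L_2$-net of radius $c'\delta^{s-1}/8$ with fewer than $2^{m/8}$ elements. One of the gradients is therefore at distance at least $c'\delta^{s-1}/4$ from all of $\mathcal F_n^p$. ∎

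A *slab* is a subset of the cube defined by an interval for $x_1$. When a slab is divided into equal thinner slabs, we call these *cells*. The *core* of a cell is its middle half.

**Lemma 5** There is a constant $0<c_1\le1$ with the following property. Suppose that $m=\lfloor c_1V\rfloor\ge1$. Divide any slab into $m$ cells and select any of them. Some $\chi\in\mathcal F_n$ with values in $[0,1]$ equals one on the cores of the selected cells and vanishes outside the selected cells.

*Proof.* Rescale the interval $[a,a+\mu]$ defining the slab to $[0,1]$, and put a tent of height one on each selected cell. The sum of the tents is $2m$-Lipschitz. If $c_1$ is small, (N3) gives a network $\varphi$ of width $\mathcal W$ and depth $\mathcal D-2$ within $1/8$ of this sum. With $\operatorname{clip}(u)=u_+-(u-1)_+$, take
$$\chi(x)=\operatorname{clip}\big[4\varphi\{\operatorname{clip}((x_1-a)/\mu)\}-1/2\big].$$
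Each clipping uses one hidden layer. ∎

The next lemma is the main step.

**Lemma 6** Let $c$ be a sufficiently large constant. Suppose that $n\bar v\le1/2$ and $1/c_1\le V\le N/(\log n)^c$. Let $Y$ be a random sign independent of $X$, so that $f^*=0$. With $h_0=\min_lh_l$, every solution satisfies
$$\mathbb E\|\hat g\|^2\succeq\min\{1,V/(Nh_0^2)\}.$$

*Proof.* Here $\kappa=1$, $N=n^2v$ and $n^{-2}\le h_0\le n^{-1/p}$. Choose $l$ with $h_l=h_0$, and put $\Delta=x_l'-x_l$. Write $\gamma\Delta$ for the function $\gamma(x)(x_l'-x_l)$. Let
$$\zeta=T_{\hat\theta}-\hat g_l\Delta$$
be the contribution of all the other fitted networks. The gain from using $\gamma$, instead of zero, as the $l$th gradient component is
$$G(\gamma)=2\langle Y-\zeta,\gamma\Delta\rangle_n-\|\gamma\Delta\|_n^2.$$
By (6),
$$G(\gamma)\le G(\hat g_l)+\eta\qquad\text{for all }\gamma\in\mathcal F_n.\tag{15}$$

Put $y=(\mathbb E\|\hat g_l\Delta\|_w^2)^{1/2}$ and $z=\min(h_0\sqrt N,\sqrt V)$. Since $|\Delta|\le Lh_0$ for neighbours, (8) gives $y^2\preceq Nh_0^2\,\mathbb E\|\hat g_l\|^2$. It suffices to prove that $y\succeq z$, and we may assume that $y^2\le V$.

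*Step 1: a small gradient has a small gain.* Lemma 3 with $\theta^\circ=0$ and $\rho=0$ gives $\mathbb E\|T_{\hat\theta}\|_w^2\preceq V$. Let $b=2Lh_0$. Apply Lemma 2 with $t=1$ to $wT_\theta^2/C$ and to $w(g_l\Delta)^2/b^2$. We obtain
$$\mathbb E\|T_{\hat\theta}\|_n^2\preceq V,\qquad\mathbb E\|\hat g_l\Delta\|_n^2\preceq y^2+h_0^2V,\qquad\text{and hence}\qquad\mathbb E\|\zeta\|_n^2\preceq V.\tag{16}$$

Next apply Lemma 2 to $wy'g_l\Delta/b$, which has mean zero, with $t=b\sqrt V/(y+b\sqrt V)$. This gives
$$\mathbb E\langle Y,\hat g_l\Delta\rangle_n\preceq ty^2/b+bV/t\preceq y\sqrt V+h_0V.$$
By (16), the Cauchy–Schwarz inequality and $\mathbb E\eta\le Ch_0$,
$$\mathbb E\{G(\hat g_l)+\eta\}\preceq y\sqrt V+h_0V.\tag{17}$$

*Step 2: amplification.* Let $\Lambda$ be an integer with $\Lambda V\le N$, to be chosen later. Divide the cube into $\Lambda$ equal slabs, and each slab into $m=\lfloor c_1V\rfloor$ cells. For any selection of cells, Lemma 5 gives networks $\chi_1,\dots,\chi_\Lambda$, one on each slab. Fix these networks as functions of the selection, and let $\chi$ be their sum.

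The function $\chi$ need not belong to $\mathcal F_n$. However, $G$ is additive over functions with disjoint supports, because each of its terms involves only one value $\gamma(X_i)$. For $0<u\le1$, (15) therefore gives
$$G(u\chi)=\sum_{j=1}^\Lambda G(u\chi_j)\le\Lambda\{G(\hat g_l)+\eta\}.\tag{18}$$

*Step 3: selecting the cells.* For a cell $\alpha$, let $\mathcal J_\alpha$ be the set of indices $j$ such that exactly one $i=i(j)\ne j$ has $X_i\sim X_j$, and this $i$ satisfies
$$X_i\in\text{core of }\alpha,\qquad w(X_i,X_j)\ge e^{-p}/2,\qquad|\Delta(X_i,X_j)|\ge h_0/4.$$
These sets are disjoint and do not depend on the responses. Put $\mu=N/(\Lambda m)\ge1$.

To bound their sizes, fix $i\ne j$. The point $X_i$ lies in the core of $\alpha$ with probability $1/(2\Lambda m)$. Given $X_i$, the point $X_j$ lies in $R(X_i)$ with $|\Delta|\ge h_0/4$ with probability at least $v/2$. By (7), the weight condition then holds with probability at least $e^{-p}/2$. No other observation is a neighbour of $X_j$ with probability at least $1-n\bar v\ge1/2$. Hence $\mathbb E|\mathcal J_\alpha|\ge\mu/C$.

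Also, $|\mathcal J_\alpha|$ is at most the number of ordered pairs $i\ne j$ with $X_i\in\alpha$ and $X_i\sim X_j$. This count has mean at most $\bar\mu=(2L)^p\mu$. In its second moment, two pairs sharing no index, one index or both indices contribute in total at most $\bar\mu^2$, $4n\bar v\bar\mu$ and $2\bar\mu$, respectively. Thus $\mathbb E|\mathcal J_\alpha|^2\preceq\mu^2$, and Hölder's inequality gives
$$\mathbb E|\mathcal J_\alpha|^{1/2}\ge\frac{(\mathbb E|\mathcal J_\alpha|)^{3/2}}{(\mathbb E|\mathcal J_\alpha|^2)^{1/2}}\succeq\sqrt\mu.$$

Select the cell $\alpha$ if
$$\xi_\alpha=\sum_{j\in\mathcal J_\alpha}Y_j\,w(X_{i(j)},X_j)\,\Delta(X_{i(j)},X_j)>0.$$
The indices $j\in\bigcup_\alpha\mathcal J_\alpha$ contribute exactly $\sum_\alpha(\xi_\alpha)_+$ to $\langle Y,\chi\Delta\rangle_n$. Given the design and the forest, the remaining responses are independent of $\chi$, so their contribution has mean zero. By symmetry and Khintchine's inequality,
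$$\mathbb E\langle Y,\chi\Delta\rangle_n=\frac12\sum_\alpha\mathbb E|\xi_\alpha|\succeq\Lambda m\,h_0\sqrt\mu\succeq h_0\sqrt{\Lambda VN}.\tag{19}$$
Moreover,
$$\mathbb E\|\chi\Delta\|_n^2\le n^2\bar vL^2h_0^2\preceq Nh_0^2.\tag{20}$$

*Step 4: comparison.* Let $\ell\ge1$ be a log-power that dominates the factors hidden in (16), (17), (19) and (20). None of these factors depends on $\Lambda$ or $c$. Choose $\Lambda=\lceil4\ell^4\rceil$, which satisfies $\Lambda V\le N$ for large $c$, and $u=z/(h_0\sqrt N)\le1$. Since $z\le\sqrt V$,
$$\mathbb EG(u\chi)\ge\frac{2z\sqrt{\Lambda V}}\ell-2\ell z\sqrt V-\ell z^2\ge z\sqrt V.$$
Combining this with (17) and (18) gives
$$y\ge\frac z{\Lambda\ell}-h_0\sqrt V.$$
Finally, $h_0\sqrt V/z=\max(\sqrt{V/N},h_0)\le1/(2\Lambda\ell)$ when $c$ and $n$ are large. Hence $y\ge z/(2\Lambda\ell)$. ∎

**Lemma 7** Let $c$ be a sufficiently large constant. Let $l\in J_B$, and suppose that $h_l^{2s}\ge1/n$ and $V\le N/(\log n)^c$. If $n\bar v>1/2$ or $V\le Nh_l^{2s}/(\log n)^c$, then every solution satisfies $\mathcal R(\hat g)\succeq h_l^{2s-2}$.

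*Proof.* Choose a row $\beta^\top$ of $B$ with $\beta_l\ne0$. For a log-power $\Lambda$, put
$$\omega=\Lambda^2/h_l,\qquad a=\omega^{-s}/2,\qquad t_0=\Lambda a.$$
Take $Y=f^*(X)=a\sin(\omega\beta^\top X)$. This distribution belongs to $\mathcal P_B$. Let $H_\theta=\min(1,|T_\theta|/t_0)$. We claim that, if $c$ is large in terms of $\Lambda$,
$$\mathbb E\|H_{\hat\theta}\|_w^2\preceq\kappa N\Lambda^{-2}+\kappa V,\tag{21}$$
with a hidden factor that does not depend on $\Lambda$.

Suppose first that $V\le Nh_l^{2s}/(\log n)^c$. Then $V\le Na^2$. Inequality (11), with $\theta^\circ=0$ and $\rho=a$, gives $\mathbb E\|T_{\hat\theta}\|_w^2\preceq\kappa Na^2$. This implies (21).

Suppose next that $n\bar v>1/2$. By (6),
$$\|T_{\hat\theta}\|_n^2\le2Q_n(\hat\theta)+2Q_n(0)\le4Q_n(0)+2\eta.$$
Here $\mathbb EQ_n(0)\le a^2(n+n^2\bar v)\le3a^2n^2\bar v$. Also $\mathbb E\eta\le a^2$ for large $n$, because $h_l^{2s}\ge1/n$. Thus $\mathbb E\|H_{\hat\theta}\|_n^2\preceq\kappa N\Lambda^{-2}$. Lemma 2 with $t=1$, applied to $wH_\theta^2$, proves (21); the Lipschitz constant is at most $C/t_0\le n$ for large $n$.

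By (7), (9) and (21),
$$\mathbb E\int w_{R(x)}\,\mathbb I\{h_l|\hat g_l(x)|\ge t_0\}\,dx\preceq\Lambda^{-2}+V/N.$$
Choose $\Lambda$, and then $c$, so that the left side is at most $e^{-p}/2$. Since $\mathbb Ew_R\ge e^{-p}$ and $w_R\le1$, the set $\{x:|\hat g_l(x)|<t_0/h_l\}$ has expected volume at least $e^{-p}/2$.

On the other hand,
$$\partial_lf^*(x)=(\Lambda t_0/h_l)\,\beta_l\cos(\omega\beta^\top x).$$
Integrating in $x_l$ shows that, for a small constant $\epsilon$ and large $n$, the cosine has absolute value at least $\epsilon$ outside a set of volume $e^{-p}/4$. For large $n$ we also have $\Lambda\epsilon|\beta_l|\ge2$. Therefore $|\hat g_l-\partial_lf^*|\ge t_0/h_l\succeq h_l^{s-1}$ on a set of expected volume at least $e^{-p}/4$. ∎

**Lemma 8** Fix $c$. If $V\ge1/c_1$ and $V>N/(\log n)^c$, then some solution satisfies $\mathcal R(\hat g)\succeq1$.

*Proof.* Take $Y=0$ and $m=\lfloor c_1V\rfloor$. Divide a slab of volume
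$$\mu=\min\Big\{1,\frac m{2(2L)^pN}\Big\}\succeq1$$
into $m$ cells. Select a cell if it contains no observation that has another observation as a neighbour. A given cell fails to be selected with probability at most $(\mu/m)\min(n,n^2\bar v)\le1/2$. The network $\chi$ of Lemma 5 therefore satisfies $\mathbb E\|\chi\|^2\ge\mu/4$.

Set $\theta_{e_1}=\chi$ and all other components to zero. The original, untruncated criterion at $\theta$ is at most $W_{\rm far}$, which exceeds $n^{-2}$ with probability at most $1/n$. Define a solution that returns this $\theta$ when all responses vanish and $W_{\rm far}\le n^{-2}$, and agrees with any fixed solution otherwise. Its risk is at least $\mu/4-1/n$. ∎

*Completion of the proof.* Let $k=p$ for Theorem 2 and $k=|J_B|$ for Theorem 4. Put $h_*=\max_{l\in J_B}h_l$. In both cases $v\le h_*^k$.

If $k\le2s+d$, the first part of Lemma 4 proves the result. Otherwise let $r=n^{-2/(2s+d+k)}$. Then $nr^k$ is a negative power of $n$, $r^{2s}\ge1/n$ and $r^{-d}\le n$.

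If $V\le r^{-d}$, the second part of Lemma 4 applies. So suppose that $V>r^{-d}$, which implies $V\ge1/c_1$ for large $n$. Take $c$ large enough for Lemmas 6 and 7. Lemma 8 proves (ii).

For (i), suppose first that $h_*\le r$. Then $n\bar v\le1/2$ for large $n$, and
$$\frac V{Nh_0^2}\ge\frac{r^{-d}}{n^2r^{k+2}}=r^{2s-2}.$$
Lemma 6 gives the result.

Suppose next that $h_*>r$. If Lemma 7 applies to a coordinate attaining $h_*$, it gives $\mathcal R(\hat g)\succeq h_*^{2s-2}$. If it does not apply, then $n\bar v\le1/2$ and
$$\frac V{Nh_0^2}\ge\frac V{Nh_*^2}\succeq h_*^{2s-2},$$
so Lemma 6 gives the same bound. Since $h_*^{2s-2}\ge r^{2s-2}=\psi_n(k)$, the proof is complete. ∎

### S5 Proof of Theorem 3

The lower bound is in Lemma 4. For the upper bound, note that the triples $(\tilde X_j,X_j,Y_j)$ are i.i.d. and that $\mathbb E(Y\mid\tilde X,X)=f^*(X)$.

By (1), $\mathbb P(|\tilde X_l-X_l|>t)\le2e^{-\lambda t}$ for each coordinate $l$. For the array $\theta^\circ$ of Section S3, (14) therefore gives
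$$\mathbb E\{f^*(X)-T_{\theta^\circ}(\tilde X,X)\}^2\le Cr^{2s}.$$
Let $e(\theta)=\mathbb ET_{\theta-\theta^\circ}(\tilde X,X)^2$ for fixed $\theta$. The difference between the losses of $\theta$ and $\theta^\circ$ at one triple is bounded. Its mean is at least $e(\theta)/2-Cr^{2s}$, and its second moment is at most $Ce(\theta)$. Applying Lemma 1 to the negative of this difference, as in (13), yields
$$\mathbb Ee(\tilde\theta)\preceq r^{2s}+V/n\preceq r^{2s}.$$

It remains to bound $e(\theta)$ from below. Fix $x'$, and let $A=A(x',\Pi)$, with volume $|A|$. By (1), $\mathbb E|A|\le(2/\lambda)^p=2^pv$. For $x\in R(x')$, the conditional density of $\tilde X$ at $x$, given $X=x'$, is
$$\mathbb E\frac{\mathbb I\{x\in A\}}{|A|}\ge\frac{\mathbb P(x\in A)^2}{\mathbb E|A|}\ge\frac{e^{-2p}}{2^pv},$$
by the Cauchy–Schwarz inequality. Now (A2) and (9) give $e(\theta)\ge C^{-1}r^2\|g-g^\circ\|^2$. Since $\|g^\circ-\nabla f^*\|\le Cr^{s-1}$, we conclude that $\mathbb E\|\tilde g-\nabla f^*\|^2\preceq r^{2s-2}$. ∎
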